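\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lema}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{assu}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{ex}{Example}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bbe}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\D}{\mathcal{D}}

\begin{document}

\title{Limits of Voronoi Discretization of Two-Stage Stochastic Linear
Complementarity Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent
{\bf Abstract.}
Chen, Sun and Xu discretize a strongly monotone two-stage stochastic linear
complementarity problem (SLCP) by averaging its data over the cells of a
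partition. They suggest Voronoi cells when the random vector has several
components. With $K$ cells in an $l$-dimensional cube, their error bound is at
best $O(K^{-1/l})$. In this paper, we study how far the choice of the Voronoi
sites can improve this bound for the first stage solution when the distribution
is arbitrary. For affine data, sites adapted to the distribution give the error
$O(K^{-\theta/l})$ with $\theta=3/2$. Our main result is a lower bound which
shows that no larger $\theta$ is valid in every dimension, even with one variable
in each stage. For data of H\"older smoothness $s\ge1$, the same two statements
hold with $\theta=(3s-2)/(2s-1)$. Finally, for affine data and $l\ge3$, sites
sampled from the distribution have a worst-case expected error of exact order
$K^{-1/(l-1)}$.

\section{Introduction}

Let $\xi$ be a random vector with distribution $P$ on the cube $\Xi=[-1,1]^l$.
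The two-stage SLCP asks for $x\in\R^n$ and a measurable $y:\Xi\to\R^m$ such that
\begin{equation}\label{slcp}
\left\{\begin{array}{l}
0\le x\perp Ax+\bbe[B(\xi)y(\xi)]+q_1\ge0,\\
0\le y(\xi)\perp M(\xi)y(\xi)+N(\xi)x+q_2(\xi)\ge0\quad\mbox{for $P$-a.e. }\xi.
\end{array}\right.
\end{equation}
Chen, Sun and Xu \cite{CSX} split $\Xi$ into cells $\Xi_1,\dots,\Xi_K$ and solve
\begin{equation}\label{disc}
\left\{\begin{array}{l}
0\le x\perp Ax+\sum_{i}p_i\bbe_i[B]\,{\bf y}_i+q_1\ge0,\\
0\le {\bf y}_i\perp \bbe_i[M]\,{\bf y}_i+\bbe_i[N]\,x+\bbe_i[q_2]\ge0,
\quad i=1,\dots,K.
\end{array}\right.
\end{equation}
Here $p_i=P(\Xi_i)$, $\bbe_i$ is the conditional expectation on $\Xi_i$, and
cells with $p_i=0$ are omitted. Let $x^*$ and $x^K$ be the first stage solutions
of the two problems. For strongly monotone problems with Lipschitz data,
\cite[Theorem 3.2]{CSX} bounds $\|x^K-x^*\|$ by a multiple of the largest cell
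diameter. For multivariate $\xi$, that paper recommends a \emph{Voronoi
partition}: one picks \emph{sites} $\zeta^1,\dots,\zeta^K$ and assigns each point
of $\Xi$ to a nearest site. We allow arbitrary sites in $\R^l$ and any measurable
rule for ties.

We say that the error has \emph{order} $\theta$ if it is $O(K^{-\theta/l})$. Thus
\cite{CSX} gives order one on a uniform grid, with no condition on $P$. The
recent extension to differential SLCPs by Chen, Guo and Lee \cite{CGL} is also of
first order in the mesh size. There are reasons to hope for order two. Cubature
at the conditional means of optimal Voronoi quantizers has order two for smooth
integrands. Lemaire, Montes and Pag\`es \cite{LMP} extend this to Lipschitz
convex integrands when $l=1$ and $P$ has a regular density. For \eqref{disc} with
affine data and a bounded density, a uniform grid already has order two (Remark
\ref{r:density}). A general $P$ may concentrate near the kinks of the second
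stage solution, and one would expect to compensate by moving the sites. We show
that in high dimension this recovers only part of the loss. Put
\[
\theta_s=\frac{3s-2}{2s-1}\quad(1\le s<\infty),\qquad \theta_\infty=\frac32,
\]
where $s$ is the H\"older smoothness of the data and $s=\infty$ stands for affine
data.

We make three contributions, all under the strong monotonicity assumption of
\cite{CSX}.
\begin{itemize}
\item[(i)] For every $P$ and every $l$, there are Voronoi sites which give order
$\theta_s$ for all data of smoothness $s$ and given size at once (Theorem
\ref{t:upper}).

\item[(ii)] For every $l\ge2$, there is an absolutely continuous $P$ for which no
choice of sites gives, for all such data, an order above $\theta_s+O(l^{-1/2})$
(Theorem \ref{t:lower}). This holds with $n=m=1$. Hence $\theta_s$ is exactly the
largest order that Voronoi partitions guarantee in all dimensions. If $m$ may
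grow with $K$, a single problem with uniformly bounded data has this error on
every Voronoi partition with $K$ sites. For affine data and large $l$,
\eqref{disc} finds $x^*$ for that same problem exactly on a partition into
$K^{O(l^{-1/2})}$ convex polyhedra.

\item[(iii)] Monte Carlo sites are proposed in \cite{CSX}. For affine data and
$l\ge3$, sites sampled from $P$ have worst-case order exactly $l/(l-1)$ in
expectation (Theorem \ref{t:mc}).
\end{itemize}

We do not determine the best order in a fixed dimension. The bound in (ii)
excludes order two for $l\ge121$ when $s=\infty$, and for $l\ge43$ when $s=2$.
The sites in (i) come from an existence argument and may lie slightly outside
$\Xi$.

Several ideas are borrowed. It is known in planar mesh generation that prescribed
edges can force many Voronoi sites by propagation; see Bishop \cite{Bis}. Our
lower bound uses the sup-convolution of Lasry and Lions \cite{LL} and a recursion
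similar to Bennett's pebble game \cite{Ben}. The upper bound uses Yomdin's device
of passing to Taylor polynomials \cite{Yom}, and attaches a convex body to each
cube of a grid in the spirit of Guth \cite{Gut}.

We use the following notation. The Euclidean norm is $\|\cdot\|$, and
$g_\pm=\max(\pm g,0)$ componentwise. The volume of a set $T$ is $|T|$ and the
uniform distribution on it is $U_T$. A dyadic number is an integer power of $2$.
The letters $c,C$ denote positive constants which depend on $l$ and $s$, and in
upper bounds on $\|x^K-x^*\|$ also on $n,m$ and on $\kappa,L$ below. In Section 3
they may depend on $m$ when $s=\infty$. They never depend on $P$ or $K$.

\section{Structure of the discretization error}

For $1\le s<\infty$ let $s_0=\lceil s\rceil-1$. Let $\G_s$ be the set of
functions on $\Xi$ whose partial derivatives of order at most $s_0$ are bounded
by $1$, and whose derivatives of order $s_0$ are H\"older continuous with
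exponent $s-s_0$ and constant $1$. Thus $s=1$ is the Lipschitz case. Let
$\G_\infty$ be the set of polynomials of degree at most $m$ with coefficients in
$[-1,1]$.

\begin{assu}\label{a1}
There is $\kappa>0$ such that, for all $\xi\in\Xi$ and $z\in\R^{n+m}$,
\[
z^T\begin{pmatrix}A&B(\xi)\\N(\xi)&M(\xi)\end{pmatrix}z\ge\kappa\|z\|^2 .
\]
\end{assu}

\begin{assu}\label{a2}
The entries of $A$ and $q_1$ lie in $[-L,L]$. The entries of $B,M,N,q_2$ belong
to $L\G_s$, and they are affine if $s=\infty$.
\end{assu}

Both \eqref{slcp} and \eqref{disc} then have unique solutions
\cite[Proposition 2.1, Theorem 3.1]{CSX}. The next lemma says that the error is
of second order except where certain scalar functions change sign.

\begin{lema}\label{l:error}
Under Assumptions \ref{a1} and \ref{a2}, there are $m2^m$ functions
$g_j\in\G_s$, independent of the partition, such that for every map
$\xi\mapsto\hat\xi\in\Xi$ which is constant on each cell,
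\begin{equation}\label{err}
\|x^K-x^*\|\le C\,\bbe\Big[\|\xi-\hat\xi\|^2
+\sum_j g_j(\xi)_-\,{\bf 1}\{g_j(\hat\xi)\ge0\}\Big].
\end{equation}
\end{lema}

\begin{proof}
Substitute the second stage solutions into the first lines of \eqref{slcp} and
\eqref{disc}, and call the resulting maps $F(x)$ and $F^K(x)$. Differences of
second stage solutions satisfy $\Delta y^T(M\Delta y+N\Delta x)\le0$, so
$\Delta x^T(A\Delta x+B\Delta y)\ge\kappa\|\Delta x\|^2$. The same holds for the
averaged data. Thus both maps are strongly monotone, and
\[
\kappa\|x^*\|\le\|F(0)\|\le C,\qquad
\kappa\|x^K-x^*\|\le\|F^K(x^*)-F(x^*)\|.
\]
Let $y(\xi)$ and ${\bf y}_i$ be the second stage solutions at $x^*$, and let
$q=Nx^*+q_2$. For $J\subset\{1,\dots,m\}$ let $y^J$ equal $-M_{JJ}^{-1}q_J$ on $J$
and $0$ elsewhere. Put $w^J=My^J+q$ and $g^J=y^J+w^J$. In each component one of
$y^J,w^J$ vanishes identically, so $\min(y^J,w^J)=-(g^J)_-$, and likewise for the
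conditional means.

On cell $i$ choose $J$ with $g^J(\hat\xi)\ge0$, for instance the support of
$y(\hat\xi)$. The distance from any $\tilde y$ to the solution of the LCP with
data $(M,q)$ is at most $\kappa^{-1}(1+\|M\|)\|\min(\tilde y,M\tilde y+q)\|$
\cite[Theorem 2.3.3]{FP}. Hence $\|y-y^J\|\le C\|(g^J)_-\|$. The conditional
covariance of two Lipschitz functions is $O(v_i)$, where
$v_i=\bbe_i\|\xi-\hat\xi\|^2$. Therefore
\[
\bbe_i[M]\bbe_i[y^J]+\bbe_i[q]=\bbe_i[w^J]+O(v_i),\qquad
\bbe_i[By^J]=\bbe_i[B]\bbe_i[y^J]+O(v_i).
\]
The first relation and the error bound give
$\|{\bf y}_i-\bbe_i[y^J]\|\le C(v_i+\bbe_i\|(g^J)_-\|)$. By the second,
$\|\bbe_i[By]-\bbe_i[B]{\bf y}_i\|$ obeys the same estimate. We sum with weights
$p_i$.

If $s<\infty$, the components of $g^J$ lie in $C\G_s$. If $s=\infty$, those of
$\det(M_{JJ})g^J$ lie in $C\G_\infty$ by Cramer's rule, and
$\det M_{JJ}\ge\kappa^{|J|}$. After division by $C$ these are the $g_j$.
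\end{proof}

All our lower bounds use the following problems.

\begin{ex}\label{ex}
Given functions $g_1,\dots,g_m$, take $n=1$, $A=1$, $q_1=0$, $M=I$, $N=0$ and
\[
B=-m^{-1/2}(1,\dots,1),\qquad q_2=-m^{-1/2}(g_1,\dots,g_m)^T.
\]
Since $\|B\|=1$, Assumption \ref{a1} holds with $\kappa=1/2$. We have
$x^*=\frac1m\sum_j\bbe[(g_j)_+]$ and $x^K=\frac1m\sum_{i,j}p_i(\bbe_i[g_j])_+$.
Thus
\begin{equation}\label{gap}
x^*-x^K=\frac1m\sum_{j=1}^m\E(g_j,P),\qquad
\E(g,\mu):=\sum_i\min\Big\{\int_{\Xi_i}g_+\,d\mu,\int_{\Xi_i}g_-\,d\mu\Big\}.
\end{equation}
As a function of the finite measure $\mu$, $\E(g,\mu)$ is nonnegative, positively
homogeneous and superadditive.
\end{ex}

The upper and lower bounds involve the same scales. Given $t>0$, and reading
$1/\infty$ as $0$, we always put
\begin{equation}\label{scales}
a=t^{1-1/s},\qquad r=at,\qquad \epsilon=ar=r^2/t=r^{\theta_s}.
\end{equation}

\section{A choice of sites}

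\subsection{Shapes of the cells}

Let $s>1$. Tile $\R^l$ by a grid of half-open cubes of side $t\le2$. Sums over
$Q$ run over the cubes which meet $\Xi$. Fix $\xi_Q\in Q\cap\Xi$. For $g\in\G_s$
let $\nabla_Qg=\nabla g(\xi_Q)$ if $g$ has a zero in $Q\cap\Xi$, and
$\nabla_Qg=0$ otherwise. We first show that zero sets seldom meet transversally.

\begin{lema}\label{l:count}
For $0\le i\le l$ and $g_1,\dots,g_i\in\G_s$,
\[
\sum_Q\|\nabla_Qg_1\wedge\dots\wedge\nabla_Qg_i\|\le Ca^it^{-l}.
\]
\end{lema}

\begin{proof}
Group the cubes into $O(\ell^{-l})$ cubical blocks of side comparable to
$\ell=t^{1/s}$. Fix a block $W$. Let $\pi_j$ be the Taylor polynomial of $g_j$ of
degree $s_0$ at a point of $W\cap\Xi$, or $\pi_j=g_j$ if $s=\infty$. Its
coefficients are bounded. On $W\cap\Xi$ we have $|g_j-\pi_j|\le Ct$ and
$\|\nabla g_j-\nabla\pi_j\|\le Ca$. If $Q\subset W$ contributes to the sum, then
$|\pi_j|\le Ct$ and $\|\nabla_Qg_j-\nabla\pi_j\|\le Ca$ throughout $Q$, for all
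$j$. By multilinearity, the contribution of $W$ is at most
\[
Ct^{-l}\sum_{J\subset\{1,\dots,i\}}a^{i-|J|}
\int_{W\cap\{|\pi_j|\le Ct,\ j\in J\}}
\Big\|\bigwedge_{j\in J}\nabla\pi_j\Big\|\,d\xi .
\]
Bound the integrand by the sum of the absolute values of the
$|J|\times|J|$ minors. For each minor, fix the other $l-|J|$ coordinates. By
B\'ezout's theorem, each value of $(\pi_j)_{j\in J}$ has at most $C$ preimages at
which the minor is nonzero. The area formula then bounds the integral by
$Ct^{|J|}\ell^{\,l-|J|}=Ca^{|J|}\ell^{\,l}$. Summing over the blocks proves the
lemma.
\end{proof}

\begin{lema}\label{l:shape}
For every $P$ there are symmetric matrices $0\prec H_Q\preceq I$ such that
\[
\sum_Q\frac1{\det H_Q}\le Ct^{-l}\qquad\mbox{and}\qquad
\sum_QP(Q)\|H_Q\nabla_Qg\|\le la\quad\mbox{for all }g\in\G_s.
\]
\end{lema}

\begin{proof}
The families $(H_Q)$ with $0\prec H_Q\preceq I$ which satisfy the first inequality
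form a compact convex set. The second sum is continuous and convex in $(H_Q)$. By
compactness it suffices to treat finitely many $g$. By the minimax theorem it then
suffices, for each probability $\nu$ on these $g$, to find a family in this set
with $\bbe_\nu\|H_Q\nabla_Qg\|\le la$ for every $Q$.

Consider the zonotope
\[
Z_Q=[-1,1]^l+a^{-1}\sum_g\nu(g)\,[-\nabla_Qg,\nabla_Qg].
\]
Its support function is $\|e\|_1+a^{-1}\bbe_\nu|e^T\nabla_Qg|$. By John's theorem
there is a symmetric $H_Q\succ0$ such that $H_QZ_Q$ lies in the unit ball and
contains the ball of radius $l^{-1/2}$. The first inclusion says that
\[
\|H_Qe\|_1+a^{-1}\bbe_\nu|e^TH_Q\nabla_Qg|\le\|e\|\quad\mbox{for all }e.
\]
So $H_Q\preceq I$, and the coordinate vectors give
$\bbe_\nu\|H_Q\nabla_Qg\|\le la$. The volume of a sum of segments $[-z_j,z_j]$ is
$2^l$ times the sum of $|\det|$ over all $l$-subsets of the $z_j$. The second
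inclusion therefore gives
\[
\frac1{\det H_Q}\le C|Z_Q|\le
C\sum_{i=0}^la^{-i}\,\bbe\|\nabla_Qg_1\wedge\dots\wedge\nabla_Qg_i\|,
\]
with $g_1,\dots,g_l$ independent of law $\nu$. We sum over $Q$ and apply Lemma
\ref{l:count}.
\end{proof}

\subsection{Quantitative convergence analysis}

We now place a rectangular lattice in each cube.

\begin{thm}\label{t:upper}
Let $1\le s\le\infty$. For every $P$ and $K$ there is a set of at most $K$ sites,
depending only on $P$, $K$, $s$ and (if $s=\infty$) $m$, such that every problem
satisfying Assumptions \ref{a1} and \ref{a2} has
\[
\|x^K-x^*\|\le CK^{-\theta_s/l}.
\]
\end{thm}

\begin{proof}
For $s=1$, apply Lemma \ref{l:error} to a uniform grid. That lemma also covers
bounded $K$. So let $s>1$, and let $t$ be so small that $a\le1/(10l)$. Averaging
over translations, we can place the grid so that the points within $4lr$ of its
walls have probability at most $Cr/t$.

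Let $O_Q$ be an orthogonal matrix of eigenvectors of $H_Q$. The sites in $Q$ are
the points of the rectangular lattice $rH_QO_Q\Z^l$ that lie in $Q$. There are at
most $(2t/r)^l/\det H_Q$ of them, so there are at most $Cr^{-l}$ sites in all.
Every point of $\Xi$ is within $2lr$ of a site.

Apply \eqref{err} with $\hat\xi$ a point of the cell of $\xi$. The first term is
at most $Cr^2\le C\epsilon$. Suppose that $g\in\G_s$ and
$g(\hat\xi)\ge0>g(\xi)$. Then $g(\xi)_-\le Cr$, so the points within $4lr$ of a
wall contribute at most $Cr^2/t=C\epsilon$.

For any other $\xi\in Q$, its site $\zeta$ and the $2l$ lattice neighbours of
$\zeta$ lie in $Q$. The cell is thus contained in the box
$\zeta+rH_QO_Q[-\frac12,\frac12]^l\subset Q$. Hence $g$ has a zero in
$Q\cap\Xi$. As $\nabla g$ varies by at most $Ca$ on $Q\cap\Xi$,
\[
g(\xi)_-\le g(\hat\xi)-g(\xi)\le Cr(\|H_Q\nabla_Qg\|+a).
\]
By Lemma \ref{l:shape} these points contribute at most $Car=C\epsilon$. We finish
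by choosing $t$ so that $r=CK^{-1/l}$.
\end{proof}

\begin{rem}\label{r:density}
Suppose that the data are affine and $P$ has a bounded density, and use the cubes
$Q$ themselves as cells. Lemmas \ref{l:error} and \ref{l:count} bound the error by
$Ct^2+Ct\sum_{j,Q}P(Q)\|\nabla_Qg_j\|=O(t^2)$, with a constant that depends on
the density. The loss of order two in the next section therefore requires an
unbounded density.
\end{rem}

\section{A lower bound for all Voronoi partitions}

Fix an integer $1\le h\le l/2$ and put $k=2h-1$. Write $\xi=(u,v)$ with
$u\in\R^k$ and $v\in\R^{l-k}$. We construct a distribution for which a small error
requires a site within distance $r$ of many points $(0,v)$.

For affine data the idea is as follows. A Voronoi cell contains the segment from
each of its points to its site. A kink $u_k=\phi(v_j)$ of small slope, together
with $k$ kinks that involve only $u$, obstructs long segments in direction $v_j$
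near their common intersection. The $u$-part of that intersection depends on
$v_j$, and is in general much further than $r$ from $0$. We join it to $0$ by a
path along which the distance to the sites can hardly change. The main point is
that very few hyperplanes suffice for all these paths.

Consider any Voronoi partition. Let $T\subset\Xi$ be a convex body on which $g$ is
affine. We say that a cell \emph{crosses $g$ in $T$ with margin $\delta$} if its
closed Voronoi region contains points $p,p'\in T$ with $g(p)\ge\delta$ and
$g(p')\le-\delta$.

\begin{lema}\label{l:cross}
If $|g|\le R\delta$ on $T$, where $R\ge1$, and $X$ is the union of the cells which
cross $g$ in $T$ with margin $\delta$, then
$\E(g,U_T)\ge\frac12(4R)^{-l}\delta\,U_T(X)$.
\end{lema}

\begin{proof}
Intersect such a region with $T$ and shrink the resulting convex set towards $p$
by the factor $1/(4R)$. We obtain a subset of relative volume $(4R)^{-l}$ on which
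$g\ge\delta/2$. The same applies to $p'$ and $-g$. Now use \eqref{gap}.
\end{proof}

\subsection{Construction of the kinks}

Let $t$ be small, and let $c_0\in(0,1)$ be a constant to be fixed in Proposition
\ref{p:local}. Up to that point no constant depends on $c_0$. Let $b\ge2$ be the
least integer with $\sigma:=tb^{-h}\le c_0\epsilon$, and let
\[
\Gamma=\{\pm ib^j\sigma:\ i,j\in\Z,\ 0\le i\le b,\ 0\le j<h\}.
\]
For $u\in\R^k$ put $u_0=0$, and join $i,i'\in\{0,\dots,k\}$ by an edge if
$u_i-u_{i'}\in\Gamma$. We call $u$ a \emph{node} if this graph is connected.

\begin{lema}\label{l:path}
Let $S=(3b)^h$. For every $\gamma\in\sigma\Z\cap[0,t]$ there are nodes
$u^0=0,u^1,\dots,u^S=\bar u$ in $[0,t]^k$ such that
$\|u^{\nu+1}-u^\nu\|_\infty\le\sigma$, $\bar u_k=\gamma$, and
$\bar u_i-\bar u_{i-1}\in\Gamma$ for $i=1,\dots,k$.
\end{lema}

\begin{proof}
Measure lengths in units of $\sigma$, and view $u_0,\dots,u_k$ as the positions of
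pebbles on a line. In one step, each pebble moves by at most one unit.

We claim the following for $1\le j\le h$ and $0\le i\le b$. A stack of at least
$2j-1$ pebbles, lying at the position of a further fixed pebble (the anchor), can
be moved by $\pm ib^{j-1}$ in $i(3b)^{j-1}$ steps. Its pebbles stay between the two
end positions, and the graph on the stack and the anchor stays connected.

For $j=1$, move the whole stack one unit at a time. To pass from $j$ to $j+1$,
mark the points at distances $0,b^j,\dots,ib^j$ from the anchor. A pebble on a
mark is joined to the anchor. We take the stack from one mark to the next by three
moves of length $b^j$, each given by the claim for $j$.
\begin{enumerate}
\item Leave one pebble on the old mark as an anchor and move the others forward.
\item Leave one of these on the new mark as an anchor and move the others back.
\item Move all pebbles on the old mark to the new one, by running backwards a
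move anchored at the new mark.
\end{enumerate}
At least $2j-1$ pebbles move each time, so the claim follows.

Now write $\gamma=\sum_{j=1}^hi_jb^{h-j}$ with $0\le i_j\le b$. For $j=1,\dots,h$
in turn, move the stack $\{j,\dots,k\}$ by $i_jb^{h-j}$ with anchor $j-1$. This
stack has $2h-j\ge2(h-j+1)-1$ pebbles, as required. At most $S$ steps are used,
and we repeat the last node if necessary.
\end{proof}

\begin{lema}\label{l:sep}
There are $\eta\in(0,1)$, depending only on $k$, and at most $Cb^2$ affine
functions on $\R^k$ with unit gradients and bounded coefficients, with the
following property. For every node $u$ and all nonzero $e,f\in\R^k$ with
$e^Tf\le0$, one of these functions satisfies
\[
g(u)=0,\qquad e^T\nabla g\ge\eta\|e\|,\qquad f^T\nabla g\le-\eta\|f\|.
\]
\end{lema}

\begin{proof}
Fix a tree on $\{0,\dots,k\}$. The differences $u_i-u_{i'}$ along its edges form a
basis of the linear forms on $\R^k$. Let $e,f$ be unit vectors with $e^Tf\le0$.
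Some combination of at most two basis forms is positive at $e$ and negative at
$f$. Indeed, one form suffices if $f=-e$. Otherwise $e$ and $f$ are independent,
and two forms give a nonzero $2\times2$ minor. By compactness, finitely many
normalized combinations serve all pairs $(e,f)$ with a common margin.

On the nodes whose graph contains the tree, each combination takes at most
$(\#\Gamma)^2\le Cb^2$ values. We subtract each of these values from it, and take
the union over all trees.
\end{proof}

Let $\D$ be the set of dyadic numbers in $[r,1/8]$. We need a family $\Phi$ of
functions $\phi:[-1,1]\to[0,t]$ such that, for every $D\in\D$ and every
subinterval of length $8D$, some $\phi\in\Phi$ is affine on that interval with a
slope $\alpha$ satisfying
\begin{equation}\label{slope}
\alpha\le1,\qquad c\epsilon\le\alpha D\le t .
\end{equation}
If $s=\infty$, the single function $\phi(z)=t(1+z)/2$ will do. If $s<\infty$, fix
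a smooth $4$-periodic $\chi:\R\to[0,1]$ with slope $1/4$ on $[0,2]$, and take
\[
\phi(z)=t\chi(z/\ell_D-i),\qquad \ell_D=\max(t^{1/s},8D),\quad D\in\D,\quad
i=0,1,2,3.
\]
Then $\alpha D=\min(aD/4,t/32)$, which gives \eqref{slope}. The H\"older norms of
order $s$ are bounded because $t\ell_D^{-s}\le1$.

Let $\HH$ consist of the following functions on $\Xi$, with $i$ and $j$ ranging
over all coordinates of the vector concerned:
\begin{itemize}
\item[(a)] those of Lemma \ref{l:sep}, and $u_i-u_{i-1}-\gamma$ for
$\gamma\in\Gamma$;
\item[(b)] $u_i\pm D/(8\sqrt l)$ for $D\in\D$;
\item[(c)] $\phi(v_j)-u_k$ for $\phi\in\Phi$;
\item[(d)] $\xi_i-\nu/(64\sqrt l)$ for integers $|\nu|\le64\sqrt l$.
\end{itemize}
They belong to $C\G_s$, they are affine if $s=\infty$, and
$\#\HH\le C(b^2+\log(1/t))$. We write $\E(\mu)=\sum_{g\in\HH}\E(g,\mu)$.

\subsection{The distance to the sites along a path}

Fix $v^0\in[-\frac12,\frac12]^{l-k}$ and $D\in\D$. Define
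\[
V=v^0+[-2D,2D]^{l-k},\quad V^+=v^0+[-4D,4D]^{l-k},\quad
T(u,\tau)=(u+[-\tau,\tau]^k)\times V^+ .
\]
For $u\in[0,t]^k$ let $\mu(u)=\sum_\tau U_{T(u,\tau)}$, where $\tau$ runs over the
dyadic numbers in $[\sigma,\frac12]$. All these boxes lie in $\Xi$. To the path of
Lemma \ref{l:path} we attach the measure
\[
\mu_\gamma=\mu(0)+\mu(\bar u)+\frac1S\sum_{\nu=0}^S\mu(u^\nu).
\]
None of these objects depends on the sites.

Let $d(p)$ be the distance from $p\in\R^l$ to the set of sites, and let
$\rho=\min(d,D)^2$. This function is Lipschitz with constant $2D$, and
$\rho(p)-\|p\|^2$ is concave. If $\rho(p)<D^2$ and $\zeta$ is a site nearest to
$p$, then
\begin{equation}\label{semi}
\|\zeta-p\|<D\qquad\mbox{and}\qquad
\rho(p+e)\le\rho(p)-2(\zeta-p)^Te+\|e\|^2\quad\mbox{for all }e\in\R^l.
\end{equation}

\begin{lema}\label{l:trans}
The end point $\bar u$ of the path for $\gamma$ satisfies
\[
\frac1{|V|}\int_V|\rho(\bar u,v)-\rho(0,v)|\,dv
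\le C(t+D)\big(\sigma+\E(\mu_\gamma)\big).
\]
\end{lema}

\begin{proof}
Let $\Lambda$ be the least dyadic number with $\Lambda\ge12/\eta$, and put
\[
\rho^*(u,v)=\max_{w\in\R^k}\{\rho(u+w,v)-\Lambda\|w\|^2\}.
\]
The objective is strongly concave, so the maximizer $w(u,v)$ is unique and
continuous. By the Lipschitz property,
\begin{equation}\label{star}
\|w(u,v)\|\le2D/\Lambda,\qquad 0\le\rho^*(u,v)-\rho(u,v)\le2D\|w(u,v)\| .
\end{equation}

\noindent
Step 1. We show that every node $u\in[0,t]^k$ satisfies
\begin{equation}\label{wbound}
\frac1{|V|}\int_V\|w(u,v)\|\,dv\le C\big(\sigma+\E(\mu(u))\big).
\end{equation}
For dyadic $\delta\ge\sigma$ let
$V_\delta=\{v\in V:\delta\le\|w(u,v)\|<2\delta\}$. Take $v\in V_\delta$,
$w=w(u,v)$, and any $w'$ with $\|w'-w/2\|\le\eta\delta/16$. Put $p=(u+w',v)$ and
$e=w-w'$. Both $\|e\|$ and $\|w'\|$ lie between $\frac7{16}\|w\|$ and
$\frac9{16}\|w\|$. By maximality,
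\[
\rho(u+w,v)-\rho(p)\ge\Lambda(\|w\|^2-\|w'\|^2)\ge\tfrac23\Lambda\|w\|^2 .
\]
In particular $\rho(p)<D^2$. Let $\zeta$ be the site of $p$, and let $f$ be the
$u$-part of $\zeta-p$. By \eqref{semi}, $-2f^Te\ge\frac12\Lambda\|w\|^2$. Hence
$f^Te<0$ and $\|f\|\ge\Lambda\delta/4\ge3\delta/\eta$.

Let $g$ be given by Lemma \ref{l:sep} for $u,e,f$. Then
\[
2\delta\ge g(p)=w'^T\nabla g\ge\eta\|e\|-\|e-w'\|\ge\eta\delta/4 .
\]
Let $p'$ be the point of the segment $[p,\zeta]$ at which the $u$-part has moved
by $3\delta/\eta$. Then $g(p')\le2\delta-3\delta=-\delta$. Both points lie in
$T=T(u,\Lambda\delta)$, because $\|\zeta-p\|<D$. So the cell of $p$ crosses $g$ in
$T$ with margin $\eta\delta/4$, and $|g|\le C\delta$ on $T$.

As $v$ and $w'$ vary, the points $p$ fill a fraction at least
$c|V_\delta|/|V|$ of $T$. Summing Lemma \ref{l:cross} over the functions $g$ that
occur, we get $\E(U_T)\ge c\delta|V_\delta|/|V|$. If $V_\delta$ is not empty, then
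$\Lambda\delta\le2D\le\frac12$, so $U_T$ is a term of $\mu(u)$. Summation over
$\delta$ gives \eqref{wbound}.

\noindent
Step 2. Using the point $u+w(u,v)$ as a competitor in the definition of
$\rho^*(u',v)$, and then exchanging $u$ and $u'$, we obtain
\[
|\rho^*(u,v)-\rho^*(u',v)|\le
2\Lambda\|u-u'\|\big(\|w(u,v)\|+\|w(u',v)\|+\|u-u'\|\big).
\]
Sum this along the path and average over $V$. Since $S\sigma=3^ht$,
\eqref{wbound} and superadditivity bound the result by
$Ct(\sigma+\E(\mu_\gamma))$. By \eqref{star} and \eqref{wbound}, replacing
$\rho^*$ by $\rho$ at the two ends costs at most $CD(\sigma+\E(\mu_\gamma))$.
\end{proof}

We can now show that a point $(0,v^0)$ at distance about $D$ from the sites causes
an error. Put $\lambda=D/(128l)$, and consider the grid
$V\cap(v^0+\lambda\Z^{l-k})$. For each $j$ choose $\phi_j\in\Phi$ which is affine
on the $j$th side of $V^+$ and satisfies \eqref{slope}. For a grid point $v$ let
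$\gamma(v,j)\in\sigma\Z\cap[0,t]$ be nearest to $\phi_j(v_j)$. Define
\[
\mu_{v^0,D}=\sum_{v,j}\mu_{\gamma(v,j)} .
\]
This sum has at most $C$ terms.

\begin{prop}\label{p:local}
If $c_0=c_0(l,s)$ is small enough, then for all small $t$, every set of sites with
$D/2<d(0,v^0)\le D$ has $\E(\mu_{v^0,D})\ge c_0\epsilon$.
\end{prop}

\begin{proof}
Suppose that $\E(\mu_{v^0,D})<c_0\epsilon$. By \eqref{scales},
$(t+D)\epsilon\le2D^2$. So for every path in the sum, the average in Lemma
\ref{l:trans} is at most $Cc_0D^2$. The integrand is Lipschitz with constant $4D$
on a cube of side $4D$. For small $c_0$ it follows that each end point $\bar u$
satisfies
\begin{equation}\label{close}
|\rho(\bar u,v)-\rho(0,v)|\le\lambda^2/4\quad\mbox{for all }v\in V.
\end{equation}

\noindent
Step 1. We find $v\in V$ with $\rho(0,v)\le D^2/8$. Let $\delta_0=D/(16\sqrt l)$,
and consider the points $p$ with $\|p-(0,v^0)\|_\infty\le\delta_0$. Their sites
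$\zeta=(\zeta_u,\zeta_v)$ are within $2D$ of $(0,v^0)$, so $\zeta_v\in V$.

Suppose that $\|\zeta_u\|_\infty>3\delta_0$ for all of them. Then every segment
$[p,\zeta]$ reaches $\|u\|_\infty=3\delta_0$. So the cell of $p$ crosses a
function (b) with margin $\delta_0$ in $T(0,\tau)$, where $\tau$ is the dyadic
number in $[3\delta_0,6\delta_0)$. These points $p$ fill a fraction at least $c$
of that box. Lemma \ref{l:cross} gives $\E(\mu(0))\ge cD\ge c\epsilon$, which is
impossible for small $c_0$. Thus some such site has
$\|\zeta_u\|_\infty\le3\delta_0$, and we take $v=\zeta_v$.

\noindent
Step 2. We find a region where all segments to the sites move the same way in one
coordinate. At a grid point nearest to $v$ we have $\rho(0,\cdot)\le3D^2/16$,
while $\rho(0,v^0)>D^2/4$. The two points are joined by at most $2lD/\lambda$ grid
edges. Hence there are grid points $v^1$ and $v^2=v^1+\omega\lambda e_j$, with
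$\omega=\pm1$ and $e_j$ a coordinate vector, such that
\[
\rho(0,v^1)-\rho(0,v^2)\ge D\lambda/(32l)=4\lambda^2 .
\]
Let $\bar u$ be the end point of the path for $\gamma=\gamma(v^2,j)$. Let $p$ be
within $\lambda^2/(8D)$ of $(\bar u,v^2)$, and put $e=(0,-\omega\lambda e_j)$. By
\eqref{close} and the Lipschitz property, $\rho(p+e)-\rho(p)\ge3\lambda^2$. So
\eqref{semi} applies to the site $\zeta$ of $p$, and gives
\begin{equation}\label{drift}
\|\zeta-p\|<D,\qquad
\omega v_j\mbox{ increases by at least $\lambda$ from $p$ to $\zeta$}.
\end{equation}

\noindent
Step 3. We show that these segments cross kinks. Consider the members of $\HH$
\[
g_0=\phi_j(v_j)-u_k,\qquad
g_i=(u_i-u_{i-1})-(\bar u_i-\bar u_{i-1}),\quad i=1,\dots,k .
\]
They are affine on $\R^k\times V^+$, and
\begin{equation}\label{sum}
g_0+\dots+g_k=\phi_j(v_j)-\gamma .
\end{equation}
Let $\alpha$ be the slope of $\phi_j$ there. Put $\lambda'=c_1\lambda$ and
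$\delta=\alpha\lambda'$, where $c_1\le1/(3k+3)$ is a small constant chosen before
$c_0$. By \eqref{slope}, $c\epsilon\le\delta\le t$, so $\sigma\le\delta$ for small
$c_0$.

Let $X$ be the set of points of $\R^k\times V^+$ with
$-2\delta\le\omega g_i\le-\delta$ for $i=0,\dots,k$, and
$|v_{j'}-v^2_{j'}|\le\lambda'$ for $j'\ne j$. On $X$ we have
$\|u-\bar u\|_\infty\le2k\delta$ and, by \eqref{sum},
$|v_j-v_j^2|\le(2k+3)\lambda'$. For small $c_1$, $X$ is therefore a parallelepiped
of volume at least $c\delta^kD^{l-k}$, and \eqref{drift} holds for all $p\in X$.

Let $p\in X$. The segment $[p,\zeta]$ lies in $\R^k\times V^+$. Along it,
$\omega\sum_ig_i$ increases by \eqref{drift} and \eqref{sum}. This sum starts at
no less than $-2(k+1)\delta$ and ends at no less than
$\alpha\lambda-2(k+1)\delta\ge(k+1)\delta$. So there is a first point $p'$ with
$\max_i\omega g_i(p')=\delta$. The lower bound on the sum gives
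$|g_i(p')|\le(3k+2)\delta$ for all $i$.

Thus $p,p'\in T=T(\bar u,\tau)$, where $\tau$ is the least dyadic number with
$\tau\ge k(3k+2)\delta$. For small $t$ we have $\tau\in[\sigma,\frac12]$. The cell
of $p$ crosses some $g_i$ in $T$ with margin $\delta$. Moreover
$|g_i|\le C\delta$ on $T$ for all $i$, and $U_T(X)\ge c$. Lemma \ref{l:cross}
yields $\E(\mu(\bar u))\ge c\delta\ge c\epsilon$. For small $c_0$ this is a
contradiction.
\end{proof}

\subsection{The lower bound}

It remains to add up the measures over all positions and scales.

\begin{thm}\label{t:lower}
Let $1\le s\le\infty$, let $h$ be an integer with $1\le h\le l/2$, and put
\[
\beta=\frac{\theta_s+4(\theta_s-1)/h}{l-2h+1}.
\]
There is an absolutely continuous distribution $P$ on $\Xi$ with the following
property. For every $K\ge2$ there are $g_1,\dots,g_m\in\G_s$, affine if
$s=\infty$, with
\[
m\le CK^{4(\theta_s-1)/(h(l-2h+1))}+C\log K,
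\]
such that for every Voronoi partition with at most $K$ sites the following
assertions hold.
\begin{itemize}
\item[(i)] The problem of Example \ref{ex} for $g_1,\dots,g_m$ has
\[
x^*-x^K\ge cK^{-\beta}(\log K)^{-5}.
\]
\item[(ii)] For some $j$, the same inequality holds for the problem of Example
\ref{ex} for $g_j$ alone. This problem has one variable in each stage, and
satisfies Assumptions \ref{a1} and \ref{a2} with $\kappa=1/2$ and $L=1$.
\end{itemize}
For $h=\lceil\sqrt l\,\rceil$ we have $l\beta=\theta_s+O(l^{-1/2})$ as
$l\to\infty$.
\end{thm}

\begin{proof}
Fix $c_0$ as in Proposition \ref{p:local}, and first let $K$ be large. Choose $t$
so that $r=cK^{-1/(l-k)}$, with $c$ so small that the grid
$\mathcal V=3r\Z^{l-k}\cap[-\frac12,\frac12]^{l-k}$ has at least $2K$ points. Put
\[
\mu^K=U_\Xi+\frac1{\#\mathcal V}\sum_{v^0\in\mathcal V}\sum_{D\in\D}\mu_{v^0,D}.
\]
There are $O(\log K)$ values of $D$ and of $\tau$, so $\mu^K$ has mass at most
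$C(\log K)^2$. We claim that $\E(\mu^K)\ge c\epsilon$ for every set of at most $K$
sites.

Suppose that $d(0,v^0)>1/8$ for some $v^0\in\mathcal V$, and let
$\delta=1/(64\sqrt l)$. For every $p$ with $\|p-(0,v^0)\|_\infty\le\delta$, the
segment from $p$ to its site reaches distance $5\delta$ from $(0,v^0)$ in the
maximum norm. So the cell of $p$ crosses a function (d) in $\Xi$ with margin
$\delta$. Lemma \ref{l:cross} gives $\E(U_\Xi)\ge c$.

Otherwise, note that a site is within distance $r$ of at most one of the points
$(0,v^0)$. So at least half of the $v^0\in\mathcal V$ have $r<d(0,v^0)\le1/8$.
Proposition \ref{p:local} applies to each of them for some $D\in\D$, and the claim
follows by superadditivity.

By \eqref{scales}, $b^h\le Ct/\epsilon=Cr^{-2(\theta_s-1)}$. This gives the bound
on $m=\#\HH$. Let $g_1,\dots,g_m$ be the members of $\HH$, divided by a constant
so that they lie in $\G_s$. Let $P^K$ be $\mu^K$ normalized to mass one. Then
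\[
\frac1m\sum_j\E(g_j,P^K)\ge\frac{c\,\epsilon}{b^2(\log K)^3}
\ge cK^{-\beta}(\log K)^{-3}.
\]
Finally, let $P$ be proportional to $\sum_{\nu\ge\nu_0}\nu^{-2}P^{2^\nu}$, with
$\nu_0$ a large constant. For any $K\ge2$, use the family built for the least
$2^\nu\ge K$ with $\nu\ge\nu_0$. Superadditivity and \eqref{gap} give Part (i).
Part (ii) follows because some $\E(g_j,P)$ is at least the average.
\end{proof}

\begin{rem}
Theorem \ref{t:upper} and Part (ii) show that $\theta_s$ is the largest order
valid in all dimensions. For $s=\infty$ and $h=8$ we have $\beta=7/(4l-60)$, which
is below $2/l$ when $l\ge121$. For $s=2$ and $h=4$ we have $\beta=5/(3l-21)$,
which is below $2/l$ when $l\ge43$.
\end{rem}

\begin{rem}
In Part (i) the sites may be chosen with full knowledge of the problem and its
solution. There $M=I$, $\|B\|=1$, and $q_2$ is bounded in the H\"older norm
independently of $K$. Let $s=\infty$ and $h=\lceil\sqrt l\,\rceil$. The
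hyperplanes $g_j=0$ cut $\Xi$ into at most $Cm^l\le CK^{O(l^{-1/2})}$ convex
polyhedra. No $g_j$ changes sign on any of them, so $x^K=x^*$ on this partition by
\eqref{gap}. The error in Part (i) is thus caused by the restriction to Voronoi
cells.
\end{rem}

\section{Sites generated by Monte Carlo sampling}

We end with the sampled sites of \cite[Section 3.2]{CSX}. They improve on order
one, but the improvement vanishes as $l$ grows.

\begin{thm}\label{t:mc}
Let $l\ge3$, and let the sites be $K$ independent samples from $P$. The following
assertions hold, with expectations taken over the sites.
\begin{itemize}
\item[(i)] Under Assumptions \ref{a1} and \ref{a2} with $s=\infty$,
$\bbe\|x^K-x^*\|\le CK^{-1/(l-1)}$ for every $P$.
\item[(ii)] For every $K$ there is an absolutely continuous $P$ for which the
problem of Example \ref{ex} with the single function $g(\xi)=\xi_1$ has
$\bbe[x^*-x^K]\ge cK^{-1/(l-1)}$.
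\end{itemize}
\end{thm}

\begin{proof}
Part (i). Apply \eqref{err} with $\hat\xi$ the site of $\xi$. Split the joint
expectation according to the events $\tau<\|\xi-\hat\xi\|\le2\tau$, for dyadic
$\tau<2\sqrt l$. Each event contributes at most $C\tau$.

For a second bound, use a grid of cubes $Q$ of diameter $\tau$. As in the usual
nearest neighbour estimate \cite[Chapter 6]{GKKW}, the event occurs together with
$\xi\in Q$ with probability at most $P(Q)(1-P(Q))^K\le1/K$. If $g_j$ changes sign
between $\xi$ and $\hat\xi$, it vanishes in one of the at most $C$ cubes $Q'$
within $2\tau$ of $Q$. So the integrand is at most
$C\tau^2+C\tau\sum_{j,Q'}\|\nabla_{Q'}g_j\|$. By Lemma \ref{l:count}, the sum of
these bounds over $Q$ is at most $C\tau^{2-l}$. Therefore
\[
\bbe\|x^K-x^*\|\le C\sum_\tau\min\{\tau,\tau^{2-l}/K\}\le CK^{-1/(l-1)}.
\]

Part (ii). Write $\xi=(\xi_1,\xi')$. Let $P$ be uniform on
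$[-\tau,\tau]\times[-1,1]^{l-1}$, with $\tau=cK^{-1/(l-1)}$. Call a site $\zeta$
isolated if every other site $\tilde\zeta$ has $\|\tilde\zeta'-\zeta'\|>4\tau$.
For small $c$, each site is isolated with probability at least $1/2$. The cell of
an isolated site contains all $\xi\in\Xi$ with $|\xi_1|\le\tau$ and
$\|\xi'-\zeta'\|\le\tau$. It therefore contributes at least $c\tau^l$ to
$\E(g,P)$. The expected error is at least $cK\tau^l\ge cK^{-1/(l-1)}$.
\end{proof}

\end{document}
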